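\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bbm,hyperref}
\allowdisplaybreaks

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mf}[1]{\mathfrak{#1}}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\id}{\mathbbm 1}
\newcommand{\tj}{\vartheta}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathsf d}
\newcommand{\uref}{u_{\rm ref}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Exact conversion of families of quantum states]{Exact conversion rates and barycentric decompositions for smooth algebraic families of quantum states}
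\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the optimal rate at which copies of an unknown state $\rho^\tj$ can be converted without error into copies of $\sigma^\tj$, where $\tj$ ranges over a possibly infinite set and the finite-dimensional states need not commute. We assume that the Zariski closure of the input family is nonsingular at the states it contains. We also assume that the target, which must be a polynomial function of the input for the rate to be positive, is positive definite at these states. If the closure has an inward tangent vector at each of its non-invertible states, the rate is an infimum of ratios of explicit single-copy divergences: weighted Schatten norms at complex parameter values, overlaps of matrix means, and Fisher informations. Otherwise it is a limit of such infima. When all states in the closure are invertible, the same divergences characterize catalytic majorization with positive definite catalysts up to arbitrarily small output noise, and every extensive monotone divergence is a barycentre over their pointwise closure. As an application, we obtain the exact rate from any state to any full-rank state under channels covariant with respect to a compact Lie group.
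\end{abstract}

\maketitle

\section{Introduction}

A quantum experiment is a family $\vec\rho=\{\rho^\tj\}_{\tj\in\Theta}$ of states on a Hilbert space, which in this work is always finite dimensional. Following Blackwell \cite{Blackwell}, we write $\vec\rho\succeq\vec\sigma$ if a single channel takes $\rho^\tj$ to $\sigma^\tj$ for every $\tj\in\Theta$. With $\boxtimes$ denoting the parameterwise tensor product, the large-sample version of this order is summarized by the {\it exact conversion rate}
$$
r(\vec\rho\to\vec\sigma):=\sup\big\{m/n\,\big|\,\vec\rho^{\,\boxtimes n}\succeq\vec\sigma^{\boxtimes m}\big\}.
$$
A {\it divergence} is a real function of experiments which is monotone under $\succeq$ and extensive, i.e.,\ additive under $\boxtimes$. Every divergence $D$ with $D(\vec\sigma)>0$ bounds the rate by $D(\vec\rho)/D(\vec\sigma)$. The problem is to find enough explicit divergences for these bounds to be tight.

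For finite $\Theta$ much is known. Classically, the R\'enyi divergences suffice for two distributions \cite{Mu}, and their multivariate versions suffice for finitely many \cite{Farooq,Haapasalo2}. Using the Vergleichsstellensatz of Fritz \cite{Fritz}, Haapasalo \cite{Haapasalo} showed that finite quantum experiments with a common support are governed by a compact {\it test spectrum} over which every divergence is a barycentre. He left the description of this spectrum open. For pairs of states, Roy \cite{Roy} has recently identified the extreme divergences of each finite R\'enyi order other than $0$ and $1$ as limits of a complex interpolation construction on two circles; he also reports overlapping work by Zeng.

Most statistical models, however, have a continuous parameter, and so does every conversion problem with a continuous symmetry. The Vergleichsstellensatz used in \cite{Haapasalo} is then unavailable, since it requires the traces of an experiment to form a finite vector. There is also a new kind of constraint. An identity $\Lambda\big((\rho^\tj)^{\otimes n}\big)=(\sigma^\tj)^{\otimes m}$ is polynomial, so it continues to the complex Zariski closure $V$ of the input family. The channel must therefore also act correctly on certain non-Hermitian matrices. Earlier results on infinite families concern other tasks. Bunth and Vrana \cite{BunthVrana} study relative submajorization, Dong et al.\ \cite{Dong} produce a single output copy, and Yamaguchi and Tajima \cite{YT} determine the rate with vanishing error for orbits of compact Lie groups in terms of tensors of Fisher information type.

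In this work we determine the exact rate for non-commuting families whose variety $V$ is smooth. Let us describe the divergences involved. Divide the unit circle into finitely many arcs, and label each arc either by an invertible state of the (continued) family or by the identity matrix. Spectral factorization of such a labelling $\ell$ gives a matrix mean $G_\ell(\vec\sigma)$ at the centre of the disc. For two labellings $\ell$ and $\ell'$, let $1/p$ be the average proportion of the two circles that carries the identity, and let $p^*$ be the conjugate exponent. The family $\mf F$ consists of
$$
\log\big\|G_\ell(\vec\sigma)^{-1/2}\sigma^zG_{\ell'}(\vec\sigma)^{-1/2}\big\|_p\quad(z\in V),\qquad
-\log\big\|G_{\ell'}(\vec\sigma)^{1/2}G_\ell(\vec\sigma)^{1/2}\big\|_{p^*},
$$
together with a one-parameter family of Fisher informations along complex tangent vectors. For two states, the first two expressions are of the two-circle type of \cite{Roy}, and they include the $\alpha$-$z$ relative entropies \cite{AD} in their data processing range.

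Our main result, Theorem \ref{thm:rate}, is the formula
\begin{equation}\label{eq:main}
r(\vec\rho\to\vec\sigma)=\inf_{D\in\mf F:\,D(\vec\sigma)>0}\frac{D(\vec\rho)}{D(\vec\sigma)}.
\end{equation}
It holds under the following three assumptions:
\begin{itemize}
\item[(A1)] $V$ is nonsingular at every state that it contains.
\item[(A2)] At each such state, some Hermitian tangent vector of $V$ is positive definite on the kernel of the state.
\item[(A3)] $\sigma^\tj$ is a polynomial function of $\rho^\tj$ which is positive definite at every state in $V$.
\end{itemize}
Condition (A3) with `semi-definite' in place of `definite' is necessary for a positive rate. Without (A2), the rate is the limit of \eqref{eq:main} over slightly depolarized inputs (Proposition \ref{prop:limit}). If (A1) holds and all states in $V$ are invertible, then $\mf F$ also characterizes catalytic majorization of targets satisfying (A3), with catalysts satisfying (A3) and arbitrarily small output noise (Theorem \ref{thm:catalysis}). In the same setting, the barycentric decomposition of \cite{Haapasalo} holds over the closure of $\mf F$ (Theorem \ref{thm:barycentre}). Orbits of compact Lie groups always satisfy (A1), so we obtain the exact covariant conversion rate into any full-rank state (Corollary \ref{cor:group}).

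The proof is complex analytic. A permutation-invariant channel can be viewed as a Hermitian sum of squares with prescribed values on a certain subvariety. By Poletsky's theorem on analytic discs \cite{Poletsky}, the inequalities for $\mf F$ yield a plurisubharmonic weight compatible with these values. The main work is to make this weight real analytic without changing it on the subvariety. The subvariety has two branches, one expressing trace preservation and the other the correct output, and the Fisher informations are used where the branches cross. The Positivstellensatz of Catlin and D'Angelo \cite{CD} then provides the sum of squares. That theorem was applied to powers of polynomials with positive coefficients, a commutative relative of our problem, in \cite{TanTo}.

Section \ref{sec:background} fixes the setting and states the theorems that we quote. In Section \ref{sec:main} we define $\mf F$ and prove \eqref{eq:main}. Catalysis, barycentres, and group symmetries are treated in Section \ref{sec:implications}.

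\section{Background}\label{sec:background}

Our notation is as follows:
\begin{itemize}
\item $M_{a\times b}$ is the set of complex $(a\times b)$-matrices, $\|\cdot\|_p$ is the Schatten norm, and $\|\cdot\|:=\|\cdot\|_2$.
\item $\mc H_a$ is the affine space of Hermitian $(a\times a)$-matrices of trace one, $\mc S_a\subset\mc H_a$ is the set of states, and $\mc S_a^\circ$ is the set of invertible states. Polynomials on $\mc H_a$ are extended to all complex matrices of trace one.
\item For an experiment $\vec\sigma$ on $\C^b$ and $t\in\R$, we let $\vec\sigma_{[t]}:=\{(1-t)\sigma^\tj+t\id/b\}_{\tj\in\Theta}$.
\item $\T$ is the unit circle with normalized arc length, and `psh' stands for `plurisubharmonic'.
\item $c$ and $C$ are positive constants which may change from line to line.
\end{itemize}

\subsection{Experiments over a variety}

\begin{definition}\label{def:regular}
Let $\vec\rho=\{\rho^\tj\}_{\tj\in\Theta}$ be an experiment on $\C^a$. Its {\it variety} $V$ is the set of complex trace-one matrices annihilated by every polynomial that vanishes at all the $\rho^\tj$. We denote $\Sigma:=V\cap\mc S_a$ and $\Sigma^\circ:=V\cap\mc S_a^\circ$. We call $\vec\rho$ {\it smooth} if every $\omega\in\Sigma$ is a nonsingular point of $V$. We call it {\it regular} if, in addition, for every $\omega\in\Sigma$ some Hermitian element of the tangent space $T_\omega V$ is positive definite on $\ker\omega$.
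\end{definition}

We fix finitely many generators $g_i$ of the ideal of $V$ which are real on $\mc H_a$. If $\vec\rho$ is smooth, then near each point of $\Sigma$ the set $V\cap\mc H_a$ is a manifold, cut out by some of the $g_i$ with independent differentials. Finite families of invertible states are regular. So is any family whose variety is an affine space containing an invertible state, e.g.,\ the family of all states, of all diagonal states, or of all mixtures of given invertible states. Group orbits are discussed in Subsection \ref{subsec:group}.

\begin{definition}\label{def:faithful}
An {\it experiment over $V$} is the restriction $z\mapsto\sigma^z$ to $V$ of a polynomial map $S:\mc H_a\to\mc H_b$ with $S(\Sigma)\subseteq\mc S_b$ and $S(\Sigma^\circ)\subseteq\mc S_b^\circ$. We identify it with $\vec\sigma=\{S(\rho^\tj)\}_{\tj\in\Theta}$. It is {\it faithful} if $S(\Sigma)\subseteq\mc S_b^\circ$. It has {\it degree at most $n$} if its matrix entries are restrictions to $V$ of polynomials of degree at most $n$.
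\end{definition}

The input itself is the experiment $\rho^z=z$, and it is faithful exactly when $\Sigma=\Sigma^\circ$. If a channel $\Lambda$ witnesses $\vec\sigma\succeq\vec\tau$ for experiments over $V$, then $\Lambda(\sigma^z)=\tau^z$ for all $z\in V$, by the definition of $V$.

If $\vec\sigma$ has degree at most $n$, we can choose $S$ of degree at most $n$ by taking the Hermitian part and correcting the trace. We then extend $S$ homogeneously to all matrices by $S(Z)=(\tr Z)^nS(Z/\tr Z)$.

A faithful $\vec\sigma$ is also given by a polynomial map $\tilde S$, possibly of higher degree, with
\begin{equation}\label{eq:Stilde}
\tilde S=S\ \text{on }V,\qquad\tilde S(\mc S_a)\subseteq\mc S_b^\circ.
\end{equation}
Indeed, let $h=1-c\sum_ig_i^2$, with $c$ so small that $h\geq0$ on $\mc S_a$, and put $\tilde S=h^NS+(1-h^N)\id/b$. Near $\Sigma$ this is a mixture of invertible states, and on the rest of $\mc S_a$ it tends uniformly to $\id/b$ as $N\to\infty$.

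\subsection{Weights, kernels, and four theorems from complex analysis}

Let
$$
\mc X:=\mathbb P(M_{a\times2a})\times\mathbb P(M_{2b\times b})
$$
with its Fubini--Study metric. We represent points of $\mc X$ by pairs $\xi=(X,W)$ of non-zero matrices. A {\it weight} of bidegree $(n,m)$ is a real function with $\psi(sX,tW)=\psi(X,W)+n\log|s|^2+m\log|t|^2$. The Levi form of a smooth weight descends to $\mc X$, and the weight is {\it strictly psh} if this form is positive definite on $\mc X$.

A {\it kernel} of bidegree $(n,m)$ is a function $K(\xi,\xi')$ which is holomorphic and homogeneous of degrees $(n,m)$ both in $(X,W)$ and in $(\overline{X'},\overline{W'})$. In other words, it is a holomorphic section of a line bundle over an open subset of $\mc X\times\overline{\mc X}$. Global kernels are polynomials. A kernel is {\it Hermitian} if $K(\xi',\xi)=\overline{K(\xi,\xi')}$, and it is a {\it sum of squares} if $K(\xi,\xi')=\sum_jf_j(\xi)\overline{f_j(\xi')}$ with polynomials $f_j$. For a weight $\psi$ of bidegree $(n,m)$ and a kernel $K$ of bidegree $(kn,km)$, we set
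$$
|K|_\psi:=|K(\xi,\xi')|\,e^{-k(\psi(\xi)+\psi(\xi'))/2}.
$$
Suppose that $R$ is a Hermitian kernel defined near the diagonal and positive on it, and let $\psi(\xi)=\log R(\xi,\xi)$. The quadratic term in the Taylor expansion of $-2\log|R|_\psi$ at the diagonal is the Levi form of $\psi$. Thus, $\psi$ is strictly psh if and only if
\begin{equation}\label{eq:diastasis}
|R|_\psi\leq e^{-c\dist(\xi,\xi')^2}\quad\text{near the diagonal.}
\end{equation}

\begin{theorem}\label{thm:quoted}
The following hold.
\begin{itemize}
\item[(a)] {\rm(Wiener--Masani \cite{WM})} Let $w$ be a measurable matrix function on $\T$ with $c\id\leq w\leq C\id$. There is a holomorphic matrix function $O$ on the unit disc such that $O$ and $O^{-1}$ are bounded and $OO^*=w$ a.e.\ on $\T$. It is unique up to a constant unitary factor on the right.
\item[(b)] {\rm(Poletsky \cite{Poletsky})} The largest psh minorant of an upper semicontinuous function $f:\C^N\to[-\infty,\infty)$ is $x\mapsto\inf_h\int_\T f\circ h$, where $h$ runs over maps holomorphic near the closed unit disc with $h(0)=x$.
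\item[(c)] {\rm(Grauert \cite{Grauert})} If $\Omega$ is a relatively compact strongly pseudoconvex domain in a complex manifold and $\mc I$ is a coherent analytic sheaf on the manifold, then $H^1(\Omega,\mc I)$ is finite dimensional.
\item[(d)] {\rm(Catlin--D'Angelo \cite{CD}; see also \cite{Varolin})} Let $K$ be a global Hermitian kernel which is positive on the diagonal. If $\psi(\xi)=\log K(\xi,\xi)$ is strictly psh and $|K|_\psi<1$ off the diagonal, then all sufficiently high powers of $K$ are sums of squares.
\end{itemize}
\end{theorem}

\section{Divergences and large-sample majorization over a variety}\label{sec:main}

In this section, $\vec\rho$ is a fixed experiment on $\C^a$ with variety $V$.

\subsection{The test family}

A {\it labelling} is a map $\ell:\T\to\Sigma^\circ\cup\{\star\}$ which is constant on each of finitely many arcs partitioning $\T$. We denote by $s(\ell)$ the measure of $\{\ell=\star\}$ and identify labels with constant labellings. For an experiment $\vec\sigma$ over $V$, put $\sigma^\star:=\id$. Let $O_\ell^\sigma$ be the factor of $\zeta\mapsto\sigma^{\ell(\zeta)}$ given by Theorem \ref{thm:quoted}(a), and define
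$$
G_\ell(\vec\sigma):=O_\ell^\sigma(0)O_\ell^\sigma(0)^*.
$$
By uniqueness, the map $w\mapsto O(0)O(0)^*$ is homogeneous and respects tensor products and direct sums. It also preserves order: if $w\leq w'$, then $O'^{-1}O$ is contractive on $\T$ and hence at $0$. For two labellings, we define the norm
$$
\|Z\|^\sigma_{\ell,\ell'}:=\big\|G_\ell(\vec\sigma)^{-1/2}ZG_{\ell'}(\vec\sigma)^{-1/2}\big\|_p,\qquad\frac1p=\frac{s(\ell)+s(\ell')}2.
$$
For an invertible state $\omega$, a traceless matrix $A$, and $0<q<1$, let
\begin{equation}\label{eq:J}
J_q^\omega(A):=\min_{A=A_0+A_1}\left(\frac{\|A_0\omega^{-1/2}\|^2}{q}+\frac{\|\omega^{-1/2}A_1\|^2}{1-q}\right)=\tr[A^*T],
\end{equation}
where $T$ solves $qT\omega+(1-q)\omega T=A$. The second equality is checked entrywise in an eigenbasis of $\omega$. The minimizers $A_0=qT\omega$ and $A_1=(1-q)\omega T$ are traceless. The forms $J_q^\omega$ are non-symmetrized monotone metrics in the sense of Petz \cite{Petz}.

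\begin{definition}\label{def:F}
The {\it test family} $\mf F$ consists of the following functions of an experiment $\vec\sigma$ over $V$:
\begin{align*}
D_{\ell,\ell',z}(\vec\sigma)&:=\log\|\sigma^z\|^\sigma_{\ell,\ell'},\\
D_{\ell,\ell'}(\vec\sigma)&:=\log\min_{\tr Z=1}\|Z\|^\sigma_{\ell,\ell'}=-\log\big\|G_{\ell'}(\vec\sigma)^{1/2}G_\ell(\vec\sigma)^{1/2}\big\|_{p^*},\\
I_{\omega,A,q}(\vec\sigma)&:=J_q^{\sigma^\omega}(\partial_A\sigma^\omega).
\end{align*}
Here $\ell$ and $\ell'$ are labellings, $z\in V$, $\omega\in\Sigma^\circ$, $0<q<1$, and $\partial_A$ is the derivative along a complex tangent vector $A\in T_\omega V$.
\end{definition}

The next lemma is the Schatten class case of complex interpolation of families \cite{CCRSW}.

\begin{lemma}\label{lemma:interp}
Let $p:\T\to[1,\infty]$ be a step function and $1/p_0=\int_\T1/p$.
\begin{itemize}
\item[(a)] Every matrix $A$ equals $H(0)$ for some bounded holomorphic $H$ on the disc with $\|H(\zeta)\|_{p(\zeta)}=\|A\|_{p_0}$ a.e.\ on $\T$.
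\item[(b)] Every bounded holomorphic $H$ satisfies $\log\|H(0)\|_{p_0}\leq\int_\T\log\|H(\zeta)\|_{p(\zeta)}$.
\end{itemize}
\end{lemma}

\begin{proof}
In (a), take $H$ constant if $p_0=\infty$ or $A=0$. Otherwise, write the polar decomposition as $A=\|A\|_{p_0}U\beta^{1/p_0}$ with a state $\beta$. Let $f$ be holomorphic with $f(0)=1/p_0$ and with real part the Poisson integral of $1/p$. Then $H=\|A\|_{p_0}U\beta^{f}$, with the power taken on the support of $\beta$, has the required properties. For (b), apply (a) with the conjugate exponents to a matrix norming $H(0)$. This gives a function $H'$, and the claim follows from the subharmonicity of $\log|\tr[H'H]|$ and H\"older's inequality.
\end{proof}

\begin{proposition}\label{prop:F}
Every $D\in\mf F$ is non-negative, extensive, and monotone. Moreover, $D\big(\sum_it_i\vec\sigma_i\big)\leq\max_iD(\vec\sigma_i)$ for finite convex combinations.
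\end{proposition}

\begin{proof}
The first two types are extensive because $G_\ell$ and the Schatten norms are multiplicative. For $I_{\omega,A,q}$, the matrix $T$ in \eqref{eq:J} for a product experiment is $T'\otimes\id+\id\otimes T''$, and the cross terms vanish because the derivatives are traceless.

Let $\Lambda$ be a channel with $\Lambda(\sigma^z)=\tau^z$. For labels $\lambda$ and $\lambda'$, we have $\|Z\|^\sigma_{\lambda,\lambda'}\leq1$ if and only if
$$
\begin{pmatrix}\beta&Z\\Z^*&\beta'\end{pmatrix}\geq0
$$
for some states $\beta$ and $\beta'$, where $\beta=\sigma^\lambda$ is required if $\lambda\neq\star$ and $\beta'=\sigma^{\lambda'}$ is required if $\lambda'\neq\star$. Hence $\|\Lambda(Z)\|^\tau_{\lambda,\lambda'}\leq\|Z\|^\sigma_{\lambda,\lambda'}$. In particular, $\Lambda$ contracts both norms in \eqref{eq:J}, so $I_{\omega,A,q}$ is monotone. For general labellings, Lemma \ref{lemma:interp}(a) gives a bounded holomorphic $Z(\zeta)=O_\ell^\sigma(\zeta)H(\zeta)O^\sigma_{\ell'}(\bar\zeta)^*$ with $Z(0)=Z$ and $\|Z(\zeta)\|^\sigma_{\ell(\zeta),\ell'(\bar\zeta)}=\|Z\|^\sigma_{\ell,\ell'}$ a.e. Applying Lemma \ref{lemma:interp}(b) to
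$$
O_\ell^\tau(\zeta)^{-1}\Lambda\big(Z(\zeta)\big)\big(O^\tau_{\ell'}(\bar\zeta)^*\big)^{-1}
$$
yields $\|\Lambda(Z)\|^\tau_{\ell,\ell'}\leq\|Z\|^\sigma_{\ell,\ell'}$. As $\Lambda$ preserves the trace, the first two types are monotone as well. Non-negativity follows by taking $\Lambda=\tr$.

Finally, $\sum_it_i\vec\sigma_i$ is majorized by $\bigoplus_it_i\vec\sigma_i$, whose mean is $\bigoplus_it_i^{1-s(\ell)}G_\ell(\vec\sigma_i)$. On this direct sum, $e^{D_{\ell,\ell',z}}$, $e^{-D_{\ell,\ell'}}$, and $I_{\omega,A,q}$ are the weighted power means of orders $p$, $p^*$, and $1$, respectively, of their values on the $\vec\sigma_i$. This proves the last claim.
\end{proof}

\subsection{Channels from sums of squares}

Let $\vec\sigma$ be an experiment over $V$ on $\C^b$, given by a map $S$ homogenized to degree $n\geq1$. We define a Hermitian kernel of bidegree $(n,1)$ and a subvariety of $\mc X\times\overline{\mc X}$ by
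\begin{align*}
F_S(\xi,\xi')&:=\tr\big[WS(XX'^*)W'^*\big],\\
\mc Y&:=\big\{W'^*W\in\C\id\big\}\cup\big\{XX'^*\in{\rm cl}(\C V)\big\},
\end{align*}
where ${\rm cl}(\C V)$ is the closure of the cone over $V$. The set $\mc Y$ is invariant under swapping $\xi$ and $\xi'$.

\begin{lemma}\label{lemma:channel}
If a sum of squares $K$ of bidegree $(nk,k)$ agrees with $F_S^k$ on $\mc Y$, then $\vec\rho^{\,\boxtimes nk}\succeq\vec\sigma^{\boxtimes k}$.
\end{lemma}

\begin{proof}
We restrict $K$ to square matrices $X$ and $W$, padded with zeros, and use the random purification channel \cite{TWZ} in the form given in \cite{GML}. Let $|X\rangle=\sum_iX|i\rangle\otimes|i\rangle$ and $\Pi=\int|U\rangle\langle U|^{\otimes N}dU$, where the integral is over the unitary group. The operator $\Pi$ commutes with $U^{\otimes N}\otimes\id$ for all unitaries $U$, and hence with $X^{\otimes N}\otimes\id$ for all $X$. Therefore,
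$$
\int|XU\rangle\langle XU|^{\otimes N}dU=\Pi^{1/2}\big((XX^*)^{\otimes N}\otimes\id\big)\Pi^{1/2}.
$$
Now $K(\xi,\xi)$ is the expectation of a positive operator in the vector $|X\rangle^{\otimes nk}\otimes|W^T\rangle^{\otimes k}$. Applying the above identity to both factors, we see that the average of $K(\xi,\xi)$ over $(XU,U'W)$ equals
$$
\tr\big[\Gamma\big(\omega^{\otimes nk}\otimes(B^T)^{\otimes k}\big)\big],\qquad\omega=XX^*,\quad B=W^*W,
$$
for some $\Gamma\geq0$. We may take $\Gamma$ invariant under permutations within each of the two groups of factors. The average then equals $\tr[\Lambda(\omega^{\otimes nk})B^{\otimes k}]$, where $\Lambda$ is the completely positive map with Choi matrix $\Gamma^T$. By assumption, it also equals $(\tr[S(\omega)B])^k$ whenever $B=\id$ or $\omega\in\Sigma$. A permutation-invariant operator is determined by its traces against tensor powers of states. Hence $\Lambda$ preserves the trace, and $\Lambda(\omega^{\otimes nk})=S(\omega)^{\otimes k}$ for $\omega\in\Sigma$.
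\end{proof}

The next lemma shows that $\vec\rho$ plays the role of the power universal in \cite{Haapasalo}. It requires no smoothness.

\begin{lemma}\label{lemma:universal}
Let $\vec\sigma$ be a faithful experiment over $V$.
\begin{itemize}
\item[(a)] $\vec\rho^{\,\boxtimes k}\succeq\vec\sigma$ for some $k\in\N$.
\item[(b)] There is $k\in\N$ such that, for every $N\in\N$ and some $\eta_N>0$, the experiment $(\vec\sigma^{\boxtimes N})_{[-\eta_N]}$ is faithful and majorized by $\vec\sigma^{\boxtimes N}\boxtimes\vec\rho^{\,\boxtimes k}$.
\end{itemize}
\end{lemma}

\begin{proof}
Homogenize the map $\tilde S$ of \eqref{eq:Stilde} to a large degree $n$, and let $\psi(\xi)=\log F_{\tilde S}(\xi,\xi)$. This weight is strictly psh in $W$ for fixed $X$, and raising $n$ by one adds $\log\|X\|^2$ to it. So $\psi$ is strictly psh for large $n$. The inequality $|F_{\tilde S}|_\psi<1$ then holds at off-diagonal points near the diagonal by \eqref{eq:diastasis}. By the Cauchy--Schwarz inequality, it also holds at off-diagonal points with $[X]=[X']$, and thus at all off-diagonal points of a neighbourhood of $\{[X]=[X']\}$. Raising $n$ by one multiplies $|F_{\tilde S}|_\psi$ by $|\tr XX'^*|/(\|X\|\|X'\|)$, so eventually the inequality holds everywhere off the diagonal. Now (a) follows from Theorem \ref{thm:quoted}(d) and Lemma \ref{lemma:channel}.

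For (b), choose $\eta>0$ such that $\vec\sigma_{[-\eta]}$ is faithful, and choose $k$ with $\vec\rho^{\,\boxtimes k}\succeq\vec\sigma_{[-\eta]}$. Let $\vec x_j=\vec\sigma^{\boxtimes j}\boxtimes(\id/b)^{\otimes(N-j)}$. For $j=0,\ldots,N-1$, the faithful experiment
$$
\vec\sigma^{\boxtimes j}\boxtimes\vec\sigma_{[-\eta]}\boxtimes(\id/b)^{\otimes(N-j-1)}=(1+\eta)\vec x_{j+1}-\eta\vec x_j
$$
is majorized by $\vec\sigma^{\boxtimes N}\boxtimes\vec\rho^{\,\boxtimes k}$. Mix these experiments with probabilities proportional to $(1+1/\eta)^j$. The intermediate terms cancel, leaving $(1+\eta_N)\vec x_N-\eta_N\vec x_0$ with $\eta_N>0$.
\end{proof}

We now extend Theorem \ref{thm:quoted}(d) to kernels which are prescribed only on $\mc Y$.

\begin{lemma}\label{lemma:sos}
Let $F$ be a global Hermitian kernel of bidegree $(n,1)$. Let $R$ be a Hermitian kernel of the same bidegree, defined near the diagonal and positive on it, such that $\psi(\xi)=\log R(\xi,\xi)$ is strictly psh. Suppose that $R=F$ on $\mc Y$ near the diagonal, and that $|F|_\psi<1$ at all off-diagonal points of $\mc Y$. Then, for some $k\in\N$, a sum of squares of bidegree $(nk,k)$ agrees with $F^k$ on $\mc Y$.
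\end{lemma}

\begin{proof}
Write $d=\dist(\xi,\xi')$. Choose $\eta>0$ so that, on $U_0=\{d<3\eta\}$, \eqref{eq:diastasis} holds and $R=F$ along $\mc Y$. Choose $\lambda<1$ larger than both $e^{-c\eta^2}$ and the maximum of $|F|_\psi$ on $\mc Y\cap\{d\geq\eta\}$. The open sets
$$
U_0,\qquad U_1=\{d>\eta,\ |F|_\psi<\lambda\},\qquad U_2=\{d>\eta\}\setminus\mc Y
$$
cover $\mc X\times\overline{\mc X}$. On them, consider the kernels $s_{0,k}=R^k$, $s_{1,k}=F^k$, and $s_{2,k}=0$. Their differences on the overlaps form a cocycle $\beta_k$ which vanishes on $\mc Y$ and satisfies $|\beta_k|_\psi\leq2\lambda^k$.

Let $\mc L$ be the line bundle whose sections are the kernels of bidegree $(n,1)$, equipped with the metric $|\cdot|_\psi$. Let $\Omega\subset\mc L^*$ be the open disc bundle of radius $1/\lambda$. It is strongly pseudoconvex because $\psi$ is strictly psh. Sections of $\mc L^k$ are functions on $\Omega$ which are homogeneous of degree $k$ along the fibres. Let $\mc I$ be the ideal sheaf of the preimage of $\mc Y$, and let $Z^1$ be the Fr\'echet space of $\mc I$-valued cocycles for the cover of $\Omega$ by the preimages of the $U_i$. The series $\sum_k\beta_k$ converges in $Z^1$.

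The first cohomology of a cover embeds in $H^1(\Omega,\mc I)$. By Theorem \ref{thm:quoted}(c), the coboundaries therefore have finite codimension in $Z^1$, and by the open mapping theorem they form a closed subspace. The classes of the $\beta_k$ transform by distinct characters under rotation of the fibres, so only finitely many of them are non-zero. Hence $\sum_{k\geq k_0}\beta_k$ is a coboundary for some $k_0$. Expanding a primitive along the fibres, we obtain kernels $t_{i,k}$ on $U_i$, vanishing on $\mc Y$, such that for $k\geq k_0$ the differences $s_{i,k}-t_{i,k}$ glue to a global kernel $K_k$. For fixed $\mu\in(\lambda,1)$, Cauchy's estimates give $|t_{i,k}|_\psi=O(\mu^k)$ locally uniformly on $U_i$.

Replace $K_k$ by its Hermitian part. Then $K_k=F^k$ on $\mc Y$, and
$$
|K_k-R^k|_\psi=O(\mu^k)\ \text{ on }\{d\leq2\eta\},\qquad|K_k|_\psi=O(\mu^k)\ \text{ on }\{d\geq2\eta\}.
$$
In particular, $K_k$ is positive on the diagonal for large $k$. Consider
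$$
Q_k:=\big(K_k(\xi,\xi)K_k(\xi',\xi')-|K_k(\xi,\xi')|^2\big)e^{-k(\psi(\xi)+\psi(\xi'))}.
$$
On $\{d\geq\eta\}$, we have $Q_k\to1$ uniformly. On $\{d\leq\eta\}$, the function $Q_k-(1-|R|_\psi^{2k})$ is $O(k^2\mu^k)$ in the $C^2$-norm, by Cauchy's estimates on polydiscs of radius $1/k$. This function is symmetric in $\xi,\xi'$ and vanishes on the diagonal, so it vanishes there to second order. Since $1-|R|_\psi^{2k}\geq1-|R|_\psi^2\geq cd^2$, we conclude that $Q_k\geq cd^2$ everywhere when $k$ is large. By \eqref{eq:diastasis}, $K_k$ then satisfies the assumptions of Theorem \ref{thm:quoted}(d), and a power of $K_k$ is the required sum of squares.
\end{proof}

\subsection{The weight determined by the test family}\label{subsec:weight}

From here up to and including Proposition \ref{prop:key}, we assume that $\vec\rho$ is regular, that $\vec\sigma$ is a faithful experiment over $V$ on $\C^b$ of degree at most $n\in\N$, and that
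\begin{equation}\label{eq:hyp}
D(\vec\sigma)\leq nD(\vec\rho)\qquad\forall D\in\mf F.
\end{equation}
We write $F=F_S$ and $\mc S=\mc S_a\times\mc S_b$. The real counterpart of $\mc Y$ is
$$
Y:=\big((V\cap\mc H_a)\times\mc H_b\big)\cup\big(\mc H_a\times\{\id/b\}\big),
$$
and we denote the intersection of its two branches by $Y_0$. The {\it lift} of a function $f$ on (an open part of) $\mc S$ is the weight
$$
\hat f(X,W):=n\log\|X\|^2+\log\|W\|^2+f\left(\frac{XX^*}{\|X\|^2},\frac{W^*W}{\|W\|^2}\right).
$$

Regularity allows us to push $\mc S$ into its interior while preserving $Y$. Near any point of $\mc S_a$ there is a vector field $\nu$, tangent to $V\cap\mc H_a$, such that $\nu(\omega)+C\omega>0$ for large $C$. At points of $\Sigma$ this follows from Definition \ref{def:regular}, and elsewhere we can take $\nu(\omega)=\id/a-\omega$. We glue these fields with a partition of unity, and on the second factor we use the field $\id/b-B$. The resulting flow $\phi_t$ preserves $Y$. There is a constant $C_0\geq1$ such that, for small $t>0$, each of the two factors $\phi$ of $\phi_t$ satisfies
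\begin{equation}\label{eq:inward}
\|\phi-{\rm id}\|_{C^2}\leq C_0t,\qquad\phi(\omega)\geq(1-C_0t)\omega+\frac t{C_0}\id
\end{equation}
on the set of states.

For positive semi-definite $\omega$ and $B$ of any trace and a labelling $\ell$ with $s=s(\ell)$, we define
$$
u_\ell(\omega,B):=n\log\big\|G_\ell(\vec\rho)^{-1/2}\omega G_\ell(\vec\rho)^{-1/2}\big\|_{1/s}+\log\big\|G_\ell(\vec\sigma)^{1/2}BG_\ell(\vec\sigma)^{1/2}\big\|_{1/(1-s)}
$$
and $u:=\inf_\ell u_\ell$. Since $G_\ell(\vec\rho)\leq\id$ and $c\id\leq G_\ell(\vec\sigma)\leq\id$ uniformly in $\ell$, the function $u$ is bounded on $\mc S$. Its lift is $\hat u(X,W)=u(XX^*,W^*W)$.

\begin{lemma}\label{lemma:weight}
The weight $\hat u$ is psh, and $u$ is Lipschitz on $\mc S$. Moreover, $|F|_{\hat u}\leq1$ on $\mc Y$, and $u(\omega,B)=\log\tr[S(\omega)B]$ on $Y\cap\mc S$.
\end{lemma}

\begin{proof}
Let $u^{\rm c}$ be the infimum of $u_\lambda$ over constant labellings $\lambda$. We view these as functions of $(X,W)$, where for the moment $X$ may have any number of columns. We claim that $u$ is the largest psh minorant $u'$ of the upper semicontinuous function $u^{\rm c}$.

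Let $h=(X(\cdot),W(\cdot))$ be an analytic disc, and let $f>u^{\rm c}\circ h$ be continuous on $\T$. By compactness, there is a labelling with $u_{\ell(\zeta)}\big(h(\zeta)\big)<f(\zeta)$ on $\T$. Apply Lemma \ref{lemma:interp}(b) to $(O_\ell^\rho)^{-1}X$, with exponent $2$ on $\{\ell=\star\}$ and $\infty$ elsewhere, and to $WO_\ell^\sigma$ with these exponents interchanged. This gives $u_\ell\big(h(0)\big)\leq\int_\T f$, so $u\leq u'$ by Theorem \ref{thm:quoted}(b). Conversely, given $\ell$, Lemma \ref{lemma:interp}(a) provides a bounded holomorphic $h$ with any prescribed centre such that $u_{\ell(\zeta)}\big(h(\zeta)\big)=u_\ell\big(h(0)\big)$ a.e. The subharmonic function $u'\circ h$ is bounded above, and its radial upper limits are at most $u_\ell\big(h(0)\big)$ a.e. Hence $u'\leq u_\ell$, which proves the claim.

The second term of $u_\ell$ is the logarithm of a norm of $B$ which is equivalent to the trace norm uniformly in $\ell$. So $u$ is Lipschitz in $B$. For the first variable, we show that, for small $t>0$,
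\begin{equation}\label{eq:lip}
u^{\rm c}\big(\omega+t(\tr\omega)\id,B\big)\leq u^{\rm c}(\omega,B)+Ct.
\end{equation}
The corresponding bound for $u_\star$ is clear. Let $\lambda\in\Sigma^\circ$, and let $\lambda'\in\Sigma^\circ$ be its image under the flow at time $C_0t$. By \eqref{eq:inward} and faithfulness, $\lambda+t\id\leq(1+Ct)\lambda'$ and $\sigma^{\lambda'}\leq(1+Ct)\sigma^\lambda$. If $\omega\leq x\lambda$, then $\tr\omega\leq x$, and so $\omega+t(\tr\omega)\id\leq x(1+Ct)\lambda'$. This proves \eqref{eq:lip}. Next, let $X_t$ be obtained from $X$ by appending the blocks $\sqrt tX_{ij}\id$. It depends linearly on $X$, and $X_tX_t^*=XX^*+t\|X\|^2\id$. Thus $u(X_tX_t^*,W^*W)-Ct$ is a psh minorant of $u^{\rm c}$, so \eqref{eq:lip} also holds for $u$. As $u$ is increasing in $\omega$, it is Lipschitz in $\omega$.

Fix $(\xi,\xi')\in\mc Y$ and labellings $\ell,\ell'$. Put
$$
x=\|G_\ell(\vec\rho)^{-1/2}X\|_{2/s(\ell)},\qquad y=\|WG_\ell(\vec\sigma)^{1/2}\|_{2/(1-s(\ell))},
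$$
and define $x',y'$ in the same way from $\ell'$ and $\xi'$. By H\"older's inequality,
$$
\|XX'^*\|^\rho_{\ell,\ell'}\leq xx',\qquad\big|\tr[WTW'^*]\big|\leq yy'\|T\|^\sigma_{\ell,\ell'}\quad\text{for all }T.
$$
Condition \eqref{eq:hyp} for $D_{\ell,\ell',z}$ gives $\|S(Z)\|^\sigma_{\ell,\ell'}\leq(\|Z\|^\rho_{\ell,\ell'})^n$ on $V$, and hence on ${\rm cl}(\C V)$. So $|F|\leq(xx')^nyy'$ if $XX'^*\in{\rm cl}(\C V)$. If instead $W'^*W=\alpha\id$, then $F=\alpha(\tr XX'^*)^n$, and the two H\"older bounds give
$$
|\tr XX'^*|\leq xx'e^{-D_{\ell,\ell'}(\vec\rho)},\qquad|\alpha|\leq yy'e^{D_{\ell,\ell'}(\vec\sigma)}.
$$
By \eqref{eq:hyp}, we again have $|F|\leq(xx')^nyy'$. Taking the infimum over $\ell$ and $\ell'$ yields $|F|_{\hat u}\leq1$.

On the diagonal, this says that $u\geq\log\tr[S(\omega)B]$ on $Y\cap\mc S$. The reverse inequality follows from $u\leq u_\star$ when $B=\id/b$, and from $u\leq u_\omega$ when $\omega\in\Sigma^\circ$. It extends to $\omega\in\Sigma$ by continuity, since the flow shows that $\Sigma^\circ$ is dense in $\Sigma$.
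\end{proof}

\subsection{Regularization with prescribed values}

We call a continuous function $f$ on an open part of $\mc S$ {\it $\delta$-psh} if $\hat f+\delta\log(\|X\|^2\|W\|^2)$ is psh. This property is preserved under averaging. Adding a function of $C^2$-norm $\eta$ increases $\delta$ by $O(\eta)$. The next lemma shows that the property is also stable under small deformations of the state spaces, although these deformations are not holomorphic.

\begin{lemma}\label{lemma:deform}
For every $C_0\geq1$ there is $C_1$ such that the following holds for $0\leq\delta\leq1$ and small $t>0$. Let $\phi$ be a product of two smooth maps which satisfy \eqref{eq:inward} on relatively open subsets of $\mc S_a$ and $\mc S_b$. If $f$ is $\delta$-psh and locally $C_0$-Lipschitz near the range of $\phi$, then $f\circ\phi$ is $(\delta+C_1t)$-psh.
\end{lemma}

\begin{proof}
Up to a non-vanishing holomorphic scalar factor, the first component of a complex line is locally of the form $X+m(\zeta)\dot X$. Here $X$ and $\dot X$ are orthonormal, and $m$ is holomorphic with $m(0)=0$. Put $\omega=XX^*$, $A=\dot XX^*$, and $M=\dot X\dot X^*$. The corresponding curve of states is
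\begin{equation}\label{eq:curve}
\omega+mA+\bar mA^*+|m|^2(M-\omega\tr M)+O(|m|^3).
\end{equation}
Let $\omega_1$ and $A_1$ be the images of $\omega$ and $A$ under the first factor of $\phi$ and its complexified derivative. By \eqref{eq:inward}, for a sufficiently large $C$,
$$
\begin{pmatrix}\omega_1&A_1^*\\A_1&M+Ct\id\end{pmatrix}\geq(1-C_0t)\begin{pmatrix}\omega&A^*\\A&M\end{pmatrix}+\begin{pmatrix}t\id/C_0&O(t)\\O(t)&Ct\id\end{pmatrix}\geq0.
$$
Hence there are $X_1,\dot X_1\in M_{a\times2a}$ with $X_1X_1^*=\omega_1$, $\dot X_1X_1^*=A_1$, and $\dot X_1\dot X_1^*=M+Ct\id$. They are orthogonal because $\tr A_1=0$. By \eqref{eq:curve}, for small $m$ the state of $X_1+m\dot X_1$ differs by $O(t|m|^2)$ from the image under $\phi$ of the state of $X+m\dot X$. The squared norms of the two curves also differ by $O(t|m|^2)$.

Treat the transpose of the second component $W+m'(\zeta)\dot W$ in the same way. Then $\widehat{f\circ\phi}+\delta\log(\|X\|^2\|W\|^2)$ along the original curve differs by $O\big(t(|m|^2+|m'|^2)\big)$ from $\hat f+\delta\log(\|X\|^2\|W\|^2)$ along the new curve, and the latter function is subharmonic. For large $C_1$, the additional term $C_1t\log\big((1+|m|^2)(1+|m'|^2)\big)$ dominates the error. So, near $\zeta=0$, the function under consideration has a subharmonic minorant which agrees with it at $0$. This gives the local sub-mean value inequality on every complex line.
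\end{proof}

The Fisher informations enter through the following extension property of pairs of Hilbert norms. For a one-dimensional subspace it is a theorem of Ameur \cite{Ameur}; compare also the conversion criterion in \cite{YT}.

\begin{lemma}\label{lemma:fisher}
Let $\omega\in\Sigma^\circ$ and $\sigma=\sigma^\omega$. The map $A\mapsto\partial_A\sigma^\omega$ on $T_\omega V$ extends to a linear map $L$ between the spaces of traceless matrices such that $L(A^*)=L(A)^*$ and $\|L(A)\sigma^{-1/2}\|^2\leq n\|A\omega^{-1/2}\|^2$ for all traceless $A$.
\end{lemma}

\begin{proof}
Let $E$ be the space of traceless $(a\times a)$-matrices with the norms $|A|_0=\|A\omega^{-1/2}\|$ and $|A|_1=\|\omega^{-1/2}A\|$. Define $E'$ in the same way from $\sigma$, and denote dual norms by the same symbols. Put $L_0(A)=n^{-1/2}\partial_A\sigma^\omega$. By \eqref{eq:hyp}, $J_q^\sigma(L_0A)\leq J_q^\omega(A)$ on $T_\omega V$ for all $q$.

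We look for an extension of $L_0$ which is contractive for both norms. By the Hahn--Banach theorem, it suffices to prove
$$
|\tr[L_0P]|\leq N_0(P_0)+N_1(P_1)
$$
whenever $P_0,P_1:E'\to E$ are linear and $P=P_0+P_1$ has its range in $T_\omega V$. Here $N_j$ is the trace norm with respect to $|\cdot|_j$, i.e.,
$$
N_j(P_j)=\inf\frac12\sum_i\big(|P_je_i|_j^2+|e_i^*|_j^2\big),
$$
where $(e_i)$ runs over the bases of $E'$ and $(e_i^*)$ is the dual basis. The sum depends only on the inner product for which $(e_i)$ is orthonormal. Choose such an inner product for each $j$. The two inner products have a common orthogonal basis $(e_i)$. We scale it so that $(e_i/\sqrt{q_i})$ and $(e_i/\sqrt{1-q_i})$ are the respective orthonormal bases, with $0<q_i<1$. The two half-sums then add up to
$$
\frac12\sum_i\left(\frac{|P_0e_i|_0^2}{q_i}+\frac{|P_1e_i|_1^2}{1-q_i}+q_i|e_i^*|_0^2+(1-q_i)|e_i^*|_1^2\right).
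$$
The first two terms in the bracket sum to at least $J_{q_i}^\omega(Pe_i)\geq J_{q_i}^\sigma(L_0Pe_i)$. The last two give the value at $e_i^*$ of the quadratic form dual to $J_{q_i}^\sigma$. So the expression is at least $\sum_i|e_i^*(L_0Pe_i)|\geq|\tr[L_0P]|$, as required.

Let $L_1$ be the resulting extension. Taking adjoints interchanges the two norms and preserves $T_\omega V$. Hence $L(A)=\frac{\sqrt n}2\big(L_1(A)+L_1(A^*)^*\big)$ has the desired properties.
\end{proof}

With $\tilde S$ as in \eqref{eq:Stilde}, let $\uref(\omega,B):=\log\tr[\tilde S(\omega)B]$. Let $y_j$ be affine coordinates on $\mc H_b$ centred at $\id/b$.

\begin{proposition}\label{prop:regularize}
For every $\delta>0$ there is a polynomial
$$
H(\omega,B)=\sum_{i,j}h_{ij}(\omega,B)g_i(\omega)y_j(B),
$$
with real polynomial coefficients $h_{ij}$, such that $\uref+H$ is $\delta$-psh and $|\uref+H-u|\leq\delta$ on $\mc S$.
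\end{proposition}

\begin{proof}
By Lemma \ref{lemma:weight}, $v:=u-\uref$ is Lipschitz and vanishes on $Y\cap\mc S$. In Steps 1--4 we prove the following claim.

\smallskip\noindent{\it Claim. For every compact $\mc K\subset\mc S_a^\circ\times\mc S_b^\circ$ and every $\delta>0$, there is a smooth function $w$ near $\mc K$ which vanishes on $Y$, satisfies $|w-v|\leq\delta$ and $|\nabla w|\leq{\rm Lip}(v)+1$, and makes $\uref+w$ $2\delta$-psh.}\smallskip

We work on a relatively compact product neighbourhood of $\mc K$ in $\mc S_a^\circ\times\mc S_b^\circ$, which we shrink when necessary. We write $\dd$ for the distance to $Y_0$.

{\it Step 1: bounds at the crossing.} Let $T$ and $T'$ be Hermitian. Along the curve $X=\omega^{1/2}e^{\zeta T}$, $W=e^{\zeta T'}B^{1/2}$ (padded with zeros), the subharmonic function $\hat u$ depends only on ${\rm Re}\,\zeta$. It is therefore convex in ${\rm Re}\,\zeta$. The corresponding curves in $\mc S$ have arbitrary initial velocity, and in any smooth chart they deviate from straight lines only to second order. Since $v$ is Lipschitz, it follows that $v+C|\cdot|^2$ is locally convex in any such chart.

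Near a point of $Y_0$, choose coordinates $(\theta,x,y)$ in which $Y=\{x=0\}\cup\{y=0\}$. Then
$$
v(\theta,x,y)\leq\tfrac12v(\theta,2x,0)+\tfrac12v(\theta,0,2y)+C\dd^2=C\dd^2.
$$
Also $v(\theta,x,y)+v(\theta,-x,-y)\geq2v(\theta,0,0)-C\dd^2=-C\dd^2$. Hence, near $Y_0$,
\begin{equation}\label{eq:quadratic}
|v|\leq C\dd^2,\qquad|\nabla v|\leq C\dd\quad\text{a.e.}
\end{equation}
The second bound follows from the first, because a convex function bounded by $C\dd^2$ on a ball of radius $\dd$ has slope $O(\dd)$ at the centre.

{\it Step 2: a smooth solution near $Y_0$.} At a given $\omega\in\Sigma^\circ$, the map $L$ of Lemma \ref{lemma:fisher} is the derivative of $S+\sum_ig_iT_i$ for suitable traceless Hermitian matrices $T_i$. Indeed, $T_\omega V$ is the common kernel of the differentials of the $g_i$. We glue finitely many of these maps with a sufficiently fine partition of unity. They all agree on $V$, so at points of $V$ the derivative of the glued map is a convex combination of their derivatives. We thus obtain a smooth $\mc H_b$-valued map $S_0$, equal to $S$ on $V$, whose derivative $L$ at each $\omega\in\Sigma^\circ$ in our neighbourhood satisfies
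$$
\|L(A)\sigma^{-1/2}\|^2\leq(n+\delta/2)\|A\omega^{-1/2}\|^2,\qquad\sigma=\sigma^\omega.
$$

Near $Y_0$, define $v_0$ by $\uref+v_0=\log\tr[S_0(\omega)B]$. This function is smooth and vanishes on $Y$, so it also satisfies \eqref{eq:quadratic}. A point of $\mc X$ over $Y_0$ has a representative with $XX^*=\omega$ and $W^*W=\id$. A tangent vector there has a representative with $\tr[\dot XX^*]=0=\tr[\dot W\sigma W^*]$. Put $A=\dot XX^*$, so that $\|A\omega^{-1/2}\|\leq\|\dot X\|$. Since $\tr S_0=1$, the Levi form of the lift of $\uref+v_0$ on this vector is
\begin{align*}
n\|\dot X\|^2+\|\dot W\sigma^{1/2}\|^2+2\,{\rm Re}\tr\big[WL(A)\dot W^*\big]&\geq n\|\dot X\|^2-\|L(A)\sigma^{-1/2}\|^2\\
&\geq-\frac\delta2\|\dot X\|^2.
\end{align*}
By continuity, $\uref+v_0$ is $\delta$-psh near $Y_0$. We fix $\dd_0\in(0,1)$ so that this property, the bounds \eqref{eq:quadratic} for $v$ and $v_0$, and the smoothness of $\dd^2$ all hold for $\dd\leq2\dd_0$.

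{\it Step 3: smoothing away from $Y_0$.} Let $0<\dd_1<\dd_0$ be given. Choose finitely many smooth vector fields $\nu_i$, each of which is either a field on $\mc S_a^\circ$ tangent to $\Sigma^\circ$ or a field on $\mc S_b^\circ$ vanishing at $\id/b$. We can arrange that they span the tangent space of the manifold $Y\setminus Y_0$ at each of its points in our neighbourhood with $\dd\geq\dd_1/4$. The time-one flows $\phi^s$ of $\sum_is_i\nu_i$ are product maps which preserve $Y$. For a smooth probability density $\beta$ supported near $s=0$, put
$$
\mc Af:=\int f\circ\phi^s\,\beta(s)\,ds.
$$
For $x\in Y$ with $\dd(x)\geq\dd_1/2$, the map $s\mapsto\phi^s(x)$ is a submersion into $Y$ on the support of $\beta$. At such points $\mc A$ thus acts by a smooth integral kernel on $Y$, and
$$
\|\mc Af\|_{C^2(Y\cap\{\dd\geq\dd_1/2\})}\leq C_\beta\sup_Y|f|.
$$
Let $v^\eta$ be the convolution of $v$ with a mollifier of width $\eta$. As $|v^\eta|\leq C\eta$ on $Y$, the restriction of $\mc Av^\eta$ to $Y\cap\{\dd\geq\dd_1\}$ has a smooth extension whose $C^2$-norm is $O(\eta)$ for fixed $\beta$. Let $v_1$ be $\mc Av^\eta$ minus this extension. Then $v_1$ is smooth and vanishes on $Y\cap\{\dd\geq\dd_1\}$.

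The function $\mc Av^\eta$ is an average of functions $v\circ\phi$, where $\phi$ is a product map close to the identity in $C^2$. On a compact set of invertible states, such maps satisfy \eqref{eq:inward} with a fixed $C_0$ and small $t$. Moreover,
$$
\uref+v\circ\phi=u\circ\phi+(\uref-\uref\circ\phi),
$$
and the last term is small in $C^2$. We first shrink the support of $\beta$ and then take $\eta$ small. By Lemma \ref{lemma:deform}, $\uref+v_1$ is then $\delta$-psh. We also obtain $|v_1-v|\leq\delta$ and $|\nabla v_1|\leq{\rm Lip}(v)+1$. Finally, $v_1$ satisfies \eqref{eq:quadratic} on $\{\dd_1\leq\dd\leq\dd_0\}$ with twice the constant for $v$, which does not depend on $\dd_1$.

{\it Step 4: gluing.} Fix a smooth $\chi_0:\R\to[0,1]$ which vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. For large $N$, put $\chi=\chi_0\big(N^{-1}\log(\dd_0/\dd)\big)$, so that
$$
|\nabla\chi|\leq\frac C{N\dd},\qquad|\nabla^2\chi|\leq\frac C{N\dd^2}.
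$$
Take $v_1$ from Step 3 with $\dd_1=\dd_0e^{-2N}$, and let $w=\chi v_0+(1-\chi)v_1$. This function is smooth and vanishes on $Y$. The Levi form of the lift of $\uref+w$ is a convex combination of those for $v_0$ and $v_1$, up to an error of at most
$$
C\Big(|\nabla\chi|\,|\nabla(v_0-v_1)|+\big(|\nabla\chi|+|\nabla^2\chi|\big)|v_0-v_1|\Big)\leq\frac CN
$$
by \eqref{eq:quadratic}. Where $\chi\neq0$, the quantities $v$, $w$, and $\nabla w$ are $O(e^{-N})$. The claim follows by taking $N$ large.

{\it Step 5: the boundary and polynomial approximation.} Apply the claim to $\mc K=\phi_t(\mc S)$, where $\phi_t$ is the flow of Subsection \ref{subsec:weight}. The function $w\circ\phi_t$ is smooth on a neighbourhood of $\mc S$ in $\mc H_a\times\mc H_b$, and it vanishes there on $Y$. The gradient bound in the claim does not depend on $\mc K$. By Lemma \ref{lemma:deform}, $\uref+w\circ\phi_t$ is therefore $(2\delta+Ct)$-psh and within $\delta+Ct$ of $u$, with $C$ independent of $t$ and $\delta$.

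Applying Hadamard's lemma in $B$ and then in $\omega$, and using a partition of unity, we can write $w\circ\phi_t=\sum_{i,j}h_{ij}g_iy_j$ with smooth $h_{ij}$. It remains to approximate the $h_{ij}$ by polynomials in $C^2(\mc S)$ and to recall that $\delta$ and $t$ were arbitrary.
\end{proof}

\subsection{The optimal rate}

\begin{proposition}\label{prop:key}
Let $\vec\rho$ be regular, and let $\vec\sigma$ be a faithful experiment over $V$ on $\C^b$, of degree at most $n$, satisfying \eqref{eq:hyp}. For every $\eps\in(0,1)$ and $\gamma\in\mc S_b^\circ$, there is $k\in\N$ such that
$$
\vec\rho^{\,\boxtimes nk}\succeq\big((1-\eps)\vec\sigma+\eps\gamma\big)^{\boxtimes k}.
$$
\end{proposition}

\begin{proof}
The kernel of the noisy target is $F_\eps=(1-\eps)F+\eps E$, where $E(\xi,\xi')=(\tr XX'^*)^n\tr[W\gamma W'^*]$. The weight $\log E(\xi,\xi)$ is strictly psh, and $E$ satisfies the strict Cauchy--Schwarz inequality off the diagonal. Let
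$$
u_\eps(\xi):=\log\big((1-\eps)e^{\hat u(\xi)}+\eps E(\xi,\xi)\big).
$$
By Lemma \ref{lemma:weight}, $|F_\eps|_{u_\eps}<1$ at all off-diagonal points of $\mc Y$.

For $H$ as in Proposition \ref{prop:regularize}, define near the diagonal
$$
R_H:=(1-\eps)(\tr XX'^*)^n\tr\big[W\tilde S(Z)W'^*\big]e^{H(Z,B)}+\eps E,
$$
where $Z$ and $B$ are $XX'^*$ and $W'^*W$ normalized to trace one. This Hermitian kernel agrees with $F_\eps$ on $\mc Y$. The weight $\psi_H(\xi)=\log R_H(\xi,\xi)$ is within $\delta$ of $u_\eps$. The Levi form of $\log(e^f+e^g)$ dominates the convex combination of the Levi forms of $f$ and $g$ with weights proportional to $e^f$ and $e^g$. The share of $\eps E$ in $R_H(\xi,\xi)$ is bounded below independently of $\delta\leq1$. So $\psi_H$ is strictly psh when $\delta$ is small.

Fix one such kernel $R_0$, with weight $\psi_0$. By \eqref{eq:diastasis}, $|F_\eps|_{\psi_0}<1$ at the off-diagonal points of $\mc Y$ in some open neighbourhood $\mc N_0$ of the diagonal. Choose a second kernel $R_1$, with weight $\psi_1$ so close to $u_\eps$ that $|F_\eps|_{\psi_1}<1$ on the compact set $\mc Y\setminus\mc N_0$. By \eqref{eq:diastasis}, the same inequality holds at the off-diagonal points of $\mc Y$ in some open neighbourhood $\mc N_1\subseteq\mc N_0$ of the diagonal. For $N\in\N$, define near the diagonal
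$$
R:=R_0\left(\frac{1+(R_1/R_0)^N}2\right)^{1/N},
$$
using the principal root. This Hermitian kernel agrees with $F_\eps$ on $\mc Y$. Its weight $\psi=N^{-1}\log\big((e^{N\psi_0}+e^{N\psi_1})/2\big)$ is strictly psh and satisfies
$$
\psi\geq\frac{\psi_0+\psi_1}2,\qquad\psi\geq\max\{\psi_0,\psi_1\}-\frac{\log2}N.
$$
The first bound gives $|F_\eps|_\psi<1$ at the off-diagonal points of $\mc Y\cap\mc N_1$. For large $N$, the second gives the same on the compact set $\mc Y\setminus\mc N_1$. The claim now follows from Lemmas \ref{lemma:sos} and \ref{lemma:channel}.
\end{proof}

It remains to remove the noise and the degree assumption. The latter follows asymptotically from \eqref{eq:hyp}, by the following version of a theorem of Bj\"ork \cite{Bjork}. Let $\mc P_j$ be the space of restrictions to $V$ of polynomials of degree at most $j$. A product of function spaces means the linear span of the products of their elements.

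\begin{lemma}\label{lemma:degree}
Let $\vec\sigma$ be an experiment over $V$, of any degree, satisfying \eqref{eq:hyp}, and let $\mc E$ be the span of its matrix entries. For some $m\in\N$, the space $\mc M=(\mc E+\mc P_n)^m$ satisfies $\mc E\mc M\subseteq\mc P_n\mc M$. Consequently, there is $k_0$ such that $\vec\sigma^{\boxtimes N}$ has degree at most $nN+k_0$ for all $N\in\N$.
\end{lemma}

\begin{proof}
The inequalities for $D_{\star,\star,z}$ read $\|\sigma^z\|_1\leq\|z\|_1^n$. So every entry $h$ of $\vec\sigma$ is $O(\|z\|^n)$ on $V$. On an irreducible component of $V$ of dimension $e$, a generic linear map $\pi$ onto $\C^e$ is finite and satisfies $\|z\|\leq C(1+|\pi(z)|)$. The $j$th elementary symmetric function of the values of $h$ on a generic fibre of $\pi$ is a polynomial on $\C^e$. By the growth bound, its degree is at most $nj$. Multiplying the resulting monic equations for $h$ over the components, we find $d\in\N$ with
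$$
h^d\in\sum_{j=1}^d\mc P_{nj}h^{d-j}.
$$
For large $m$, any product of $m+1$ functions, each an entry of $\vec\sigma$ or an element of $\mc P_n$, contains either a factor from $\mc P_n$ or one of these powers $h^d$. In both cases the product lies in $\mc P_n\mc M$. Since $1\in\mc M$, it follows that $\mc E^N\subseteq\mc E^N\mc M\subseteq\mc P_{nN}\mc M$, which proves the last claim.
\end{proof}

\begin{theorem}\label{thm:rate}
Let $\vec\rho$ be a regular experiment with variety $V$, and let $\vec\sigma$ be a faithful experiment over $V$. Then
$$
r(\vec\rho\to\vec\sigma)=\inf_{D\in\mf F:\,D(\vec\sigma)>0}\frac{D(\vec\rho)}{D(\vec\sigma)},
$$
where $\inf\emptyset=\infty$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:F}, the rate is at most the infimum. For the converse, suppose that $m,n\in\N$ satisfy $mD(\vec\sigma)\leq nD(\vec\rho)$ for all $D\in\mf F$. We must show that the rate is at least $m/n$. Replacing $\vec\sigma$ by $\vec\sigma^{\boxtimes m}$, we may assume that $m=1$.

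Take $k$ as in Lemma \ref{lemma:universal}(b), and increase it if necessary so that $k\geq k_0$, with $k_0$ from Lemma \ref{lemma:degree}. For $N\in\N$, the experiment $\vec\tau=(\vec\sigma^{\boxtimes N})_{[-\eta_N]}$ is faithful and has degree at most $nN+k$. It also satisfies
$$
D(\vec\tau)\leq ND(\vec\sigma)+kD(\vec\rho)\leq(nN+k)D(\vec\rho)\qquad\forall D\in\mf F.
$$
For $\eps=\eta_N/(1+\eta_N)$, we have $\vec\tau_{[\eps]}=\vec\sigma^{\boxtimes N}$. Proposition \ref{prop:key} therefore gives $\vec\rho^{\,\boxtimes(nN+k)j}\succeq\vec\sigma^{\boxtimes Nj}$ for some $j\in\N$. Letting $N\to\infty$ completes the proof.
\end{proof}

By repeating a conversion in blocks, we see that every $r<r(\vec\rho\to\vec\sigma)$ satisfies $\vec\rho^{\,\boxtimes n}\succeq\vec\sigma^{\boxtimes\lfloor rn\rfloor}$ for all sufficiently large $n$. Smooth inputs which are not regular, such as the family of all pure states, are covered by the following approximation.

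\begin{proposition}\label{prop:limit}
Let $\vec\rho$ be smooth, and let $\vec\sigma$ be a faithful experiment over $V$. For almost every sufficiently small $t>0$, the pair $(\vec\rho_{[t]},\vec\sigma)$ satisfies the assumptions of Theorem \ref{thm:rate}. Moreover,
$$
r(\vec\rho\to\vec\sigma)=\lim_{t\downarrow0}r(\vec\rho_{[t]}\to\vec\sigma).
$$
\end{proposition}

\begin{proof}
The variety of $\vec\rho_{[t]}$ is an affine image of $V$. Its states correspond to those $z\in V\cap\mc H_a$ with $z\geq-c_t\id$, where $c_t=t/\big(a(1-t)\big)$. For small $t$, these points are close to $\Sigma$, so $V$ is nonsingular and $S$ is positive definite at all of them. Suppose that regularity fails at such a point $z$. By separation, some state $XX^*$ supported on $\ker(z+c_t\id)$ is orthogonal to $T_zV$. Then $(z,X)$ is a critical point of $\tr[X^*zX]$ on the product of $V\cap\mc H_a$ with the unit sphere, and the critical value is $-c_t$. By Sard's theorem, this happens only for a null set of $t$.

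Clearly $r(\vec\rho_{[t]}\to\vec\sigma)\leq r(\vec\rho\to\vec\sigma)$. Conversely, suppose that $\vec\rho^{\,\boxtimes n}\succeq\vec\sigma^{\boxtimes N}$. By Lemma \ref{lemma:universal}(b), $\vec\rho^{\,\boxtimes(n+k)}\succeq(\vec\sigma^{\boxtimes N})_{[-\eta_N]}$. Adding depolarizing noise at the output gives a channel with a positive definite Choi matrix which takes $\vec\rho^{\,\boxtimes(n+k)}$ to $\vec\sigma^{\boxtimes N}$. For small $t$, it remains completely positive when precomposed with the inverse of the depolarizing map on each input. So the lower limit of $r(\vec\rho_{[t]}\to\vec\sigma)$ is at least $N/(n+k)$. Since $k$ is fixed, replacing $(n,N)$ by large multiples proves the claim.
\end{proof}

\section{Implications for catalysis, barycentres, and symmetries}\label{sec:implications}

\subsection{Catalytic majorization and barycentric decompositions}

In this subsection, $\vec\rho$ is smooth and faithful, and hence regular. For any faithful $\vec\tau$ over $V$, the map $z\mapsto\tau^z\otimes z$ has the partial trace as a left inverse. It is therefore an isomorphism of $V$ onto the variety of $\vec\tau\boxtimes\vec\rho$, and it identifies the states on the two varieties. Thus $\vec\tau\boxtimes\vec\rho$ is again smooth and faithful. It can be used as the input in the results above, with the same experiments and the same family $\mf F$.

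\begin{theorem}\label{thm:catalysis}
Let $\vec\rho$ be smooth and faithful, let $\vec\sigma$ be a faithful experiment over $V$ on $\C^b$, and let $\gamma\in\mc S_b^\circ$. The following are equivalent:
\begin{itemize}
\item[(i)] $D(\vec\rho)\geq D(\vec\sigma)$ for all $D\in\mf F$.
\item[(ii)] $r(\vec\rho\to\vec\sigma)\geq1$.
\item[(iii)] For every $\eps\in(0,1)$, there is a faithful experiment $\vec\kappa$ over $V$ such that $\vec\rho\boxtimes\vec\kappa\succeq\big((1-\eps)\vec\sigma+\eps\gamma\big)\boxtimes\vec\kappa$.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{thm:rate} gives (i)$\Leftrightarrow$(ii). Write $\vec\sigma_\eps=(1-\eps)\vec\sigma+\eps\gamma$. If (iii) holds, then $D(\vec\rho)\geq D(\vec\sigma_\eps)$ for all $D\in\mf F$. The means are continuous, being order preserving and homogeneous, so (i) follows as $\eps\to0$.

Assume (i), and take $m$ and $\mc M$ from Lemma \ref{lemma:degree} with $n=1$. The entries of $\vec\kappa_0=(\frac12\vec\sigma\oplus\frac12\vec\rho)^{\boxtimes m}$ span $\mc M$. Choose $\eta>0$ such that $\vec\kappa_1=(\vec\kappa_0)_{[-\eta]}$ is faithful, and choose $N$ with $\vec\rho^{\,\boxtimes N}\succeq\vec\kappa_1$. We can write
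$$
\vec\sigma_\eps^{\boxtimes N}=(1-\eps^N)\vec\sigma'+\eps^N\gamma^{\otimes N},\qquad\vec\kappa_0=\frac{\vec\kappa_1+\eta\gamma_0}{1+\eta},
$$
where $\vec\sigma'$ is faithful, $\vec\sigma^{\boxtimes N}\succeq\vec\sigma'$, and $\gamma_0$ is maximally mixed. Hence
$$
\vec\sigma_\eps^{\boxtimes N}\boxtimes\vec\kappa_0=(1-\eps')\vec\tau+\eps'\gamma^{\otimes N}\otimes\gamma_0,\qquad\eps'=\frac{\eps^N\eta}{1+\eta},
$$
where $\vec\tau$ is a convex combination of $\vec\sigma'\boxtimes\vec\kappa_0$ and $\gamma^{\otimes N}\boxtimes\vec\kappa_1$. Put $\vec\rho\,'=\vec\rho^{\,\boxtimes N}\boxtimes\vec\kappa_0$. By Proposition \ref{prop:F}, $D(\vec\tau)\leq D(\vec\rho\,')$ for all $D\in\mf F$. The entries of $\vec\tau$ lie in $\mc E^N\mc M\subseteq\mc P_N\mc M$, so $\vec\tau$ has degree at most one over the variety of $\vec\rho\,'$. Proposition \ref{prop:key}, applied with the input $\vec\rho\,'$, gives $j\in\N$ such that
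$$
\vec\rho^{\,\boxtimes M}\boxtimes\vec\kappa_0^{\boxtimes j}\succeq\vec\sigma_\eps^{\boxtimes M}\boxtimes\vec\kappa_0^{\boxtimes j},\qquad M=Nj.
$$
Following the construction of \cite{Duan}, let
$$
\vec\kappa=\vec\kappa_0^{\boxtimes j}\boxtimes\bigoplus_{i=0}^{M-1}\frac1M\,\vec\rho^{\,\boxtimes i}\boxtimes\vec\sigma_\eps^{\boxtimes(M-1-i)}.
$$
Up to reordering of summands and tensor factors, $\vec\rho\boxtimes\vec\kappa$ and $\vec\sigma_\eps\boxtimes\vec\kappa$ differ in only one summand. The majorization above converts that summand, which proves (iii).
\end{proof}

Suppose that $V$ has more than one point. Let $\mf D$ be the set of extensive monotone real functions $D$ on the faithful experiments over $V$, normalized by $D(\vec\rho)=1$. No continuity is assumed. By Lemma \ref{lemma:universal}(a), every extensive monotone $D$ satisfies $0\leq D(\vec\sigma)\leq kD(\vec\rho)$, with $k$ depending only on $\vec\sigma$. Thus the normalization excludes only $D=0$, and $\mf D$ is compact in the topology of pointwise convergence. Let $\hat{\mf D}\subseteq\mf D$ be the closure of $\{D/D(\vec\rho)\,|\,D\in\mf F,\ D(\vec\rho)>0\}$.

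\begin{theorem}\label{thm:barycentre}
Let $\vec\rho$ be smooth, faithful, and non-constant. For every $D\in\mf D$ there is a regular Borel probability measure $\mu$ on $\hat{\mf D}$ such that
$$
D(\vec\sigma)=\int_{\hat{\mf D}}\Delta(\vec\sigma)\,d\mu(\Delta)
$$
for all faithful experiments $\vec\sigma$ over $V$. Moreover, ${\rm ext}\,\mf D\subseteq\hat{\mf D}$.
\end{theorem}

\begin{proof}
We argue as in \cite{Mu,Haapasalo}, with Theorem \ref{thm:rate} in place of the large-sample theorems used there. Suppose that $\Delta(\vec\sigma)\geq\Delta(\vec\tau)$ for all $\Delta\in\hat{\mf D}$. Then $r(\vec\sigma^{\boxtimes N}\boxtimes\vec\rho\to\vec\tau^{\boxtimes N})\geq1$ for every $N\in\N$. Hence $ND(\vec\sigma)+1\geq ND(\vec\tau)$ for all $N$, and so $D(\vec\sigma)\geq D(\vec\tau)$.

The barycentres over the compact set $\hat{\mf D}$ form its closed convex hull. If $D$ were outside this hull, there would be finitely many experiments $\vec\sigma_i$ and real numbers $c_i$ and $c_0$ with
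$$
\min_{\Delta\in\hat{\mf D}}\sum_{i\geq1}c_i\Delta(\vec\sigma_i)>c_0>\sum_{i\geq1}c_iD(\vec\sigma_i).
$$
Evaluations are bounded on $\mf D$, so we may take the coefficients to be rational and then integers. Put $\vec\sigma_0=\vec\rho$ to account for $c_0$, and collect the terms of each sign into a tensor product. This gives $\vec\sigma$ and $\vec\tau$ with $\Delta(\vec\sigma)>\Delta(\vec\tau)$ for all $\Delta\in\hat{\mf D}$ but $D(\vec\sigma)<D(\vec\tau)$, a contradiction. The last claim follows from Milman's converse to the Krein--Milman theorem.
\end{proof}

\subsection{Covariant conversions of mixed states}\label{subsec:group}

Let $\mc G$ be a compact Lie group with complexification $\mc G_\C$, and let $U$ and $U'$ be continuous unitary representations of $\mc G$ on $\C^a$ and $\C^b$. For states $\rho$ and $\sigma$ and $g\in\mc G_\C$, put $\rho^g=U(g)\rho U(g)^{-1}$ and $\sigma^g=U'(g)\sigma U'(g)^{-1}$. Let $r_{\mc G}(\rho\to\sigma)$ be the supremum of those $m/n$ for which some $\mc G$-covariant channel takes $\rho^{\otimes n}$ exactly to $\sigma^{\otimes m}$. Averaging channels over $\mc G$ shows that this is the rate between the orbits $\vec\rho=\{\rho^g\}_{g\in\mc G}$ and $\vec\sigma=\{\sigma^g\}_{g\in\mc G}$.

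\begin{corollary}\label{cor:group}
Let $\sigma$ be invertible. If some $g\in\mc G$ fixes $\rho$ but not $\sigma$, then $r_{\mc G}(\rho\to\sigma)=0$. Otherwise, the following hold.
\begin{itemize}
\item[(a)] If $\rho$ is invertible, then $r_{\mc G}(\rho\to\sigma)$ is given by \eqref{eq:main}. The labels range over $\mc G\cup\{\star\}$, the complex parameters over $\mc G_\C$, and the tangent directions over the Lie algebra of $\mc G_\C$.
\item[(b)] For any $\rho$, the rate is the limit as $t\downarrow0$ of the rates in (a) for the inputs $(1-t)\rho+t\id/a$.
\end{itemize}
\end{corollary}

\begin{proof}
The first statement holds because a channel maps equal inputs to equal outputs. Invariant polynomials separate the orbits of a compact group, so $V\cap\mc H_a=\Sigma$ is the orbit of $\rho$. Since $\mc G$ is Zariski dense in $\mc G_\C$, the variety $V$ is the closure of the $\mc G_\C$-orbit of $\rho$. The singular locus of $V$ is a proper closed invariant subset, so it does not meet this orbit. Thus $\vec\rho$ is smooth, and it is regular if $\rho$ is invertible.

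The map $\rho^g\mapsto\sigma^g$ is well defined and continuous on $\Sigma$, and its entries span a finite-dimensional invariant space. The polynomials are dense in $C(\Sigma)$ and are preserved by the projections onto the isotypic components. As these components are finite dimensional, they consist of polynomials. Hence $\vec\sigma$ is a faithful experiment over $V$. Claims (a) and (b) now follow from Theorem \ref{thm:rate} and Proposition \ref{prop:limit}, since by continuity it suffices to let $z$ range over a dense subset of $V$.
\end{proof}

\begin{example}
For $0<x<1$, consider the qubit phase family
$$
\rho_x^\tj=\frac12\begin{pmatrix}1&xe^{-i\tj}\\xe^{i\tj}&1\end{pmatrix},\qquad\tj\in\R/2\pi\mathbb Z,
$$
and let $0<y<x$. The Fisher informations of $\vec\rho_x$ are $x^2/\big(1-(1-2q)^2x^2\big)$, so on their own they would allow the rate $x^2/y^2$ from $\vec\rho_x$ to $\vec\rho_y$. For complex $\tj$, however, $\log\|\rho_x^\tj\|_1=|{\rm Im}\,\tj|+O(1)$, and the same holds for $y$. Hence the exact rate is at most $1$. Since $\vec\rho_x\succeq\vec\rho_y$, it equals $1$, however small $y$ is.
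\end{example}

\section{Conclusions}

For a regular input family and a faithful target, the exact conversion rate is determined by the test family $\mf F$. For inputs that are only smooth, it is a limit of such rates. When the input is smooth and faithful, the closure of $\mf F$ takes the place of the test spectrum: it decides catalytic majorization up to arbitrarily small output noise, and it carries a barycentric decomposition of every divergence. In this setting, the description of divergences in \cite{Haapasalo} thus extends to continuous parameters, with explicit generators.

Two restrictions remain. First, we used the nonsingularity of $V$ to regularize the weight. We do not know whether \eqref{eq:main} needs further divergences when $V$ has a singular point among its states. Second, our targets are faithful, which excludes, e.g.,\ the distillation of pure states. We also do not claim that $\mf F$ is minimal; in particular, the Fisher informations might be pointwise limits of suitably normalized members of the other two types. Finally, the proof gives no bound on the number of copies or on the size of the catalyst. Such bounds would require effective versions of Lemma \ref{lemma:sos} and Proposition \ref{prop:regularize}.

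\end{document}
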